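\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ep}{\epsilon}
\newcommand{\Fep}{F^{\epsilon}}
\newcommand{\dt}{\Delta t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}

\title{Time integrators of arbitrary order for dissipative problems\\ with implicit solves of fixed relative accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed precision Runge--Kutta methods combine cheap implicit solves with accurate evaluations of the right hand side, but their error bounds deteriorate with stiffness. We show that this can be avoided by carrying more information between steps. For every $r\ge1$ and $\sigma<1$ we construct a constant step method that stores $r$ vectors and makes $r$ independent backward Euler solves per step. Each solve may leave a residual as large as $\sigma$ times the distance it has moved from its initial guess. The method is unconditionally energy stable. Under a one-sided Lipschitz condition, with accurate starting values and a solution that has $r+1$ bounded derivatives, its error is $O(\dt^{r-1/2})$, uniformly in the stiffness and the dimension. An additional nonsmooth perturbation of size $\ep$ in the implicit operator contributes $O(\ep\dt^{1/2})$. Both exponents are optimal among consistent, strongly zero-stable methods with fixed coefficients, only implicit stages and $r$ stored vectors, however many solves they make. For semilinear problems with a constant linear part and a Lipschitz nonlinearity that is smooth along the solution, a variant reaches the same order with one sweep per stage of any iteration that reduces residuals by a fixed factor. No sector condition is needed.
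\end{abstract}

\section{Introduction}

Consider a system of ordinary differential equations in $\R^d$,
\begin{equation}\label{ode}
u_t=F(t,u),\qquad \langle F(t,y)-F(t,\tilde y),\,y-\tilde y\rangle\le\nu\|y-\tilde y\|^2 ,
\end{equation}
where $\nu\ge0$ is of moderate size, while the dimension and the stiffness are arbitrary. The problem is called dissipative if $\nu=0$. An implicit method spends most of its time on stage equations of the form
\begin{equation}\label{stage}
y=R+\gamma\dt\,F(t,y).
\end{equation}

Grant \cite{Grant} proposed to solve such equations with a cheap approximation $\Fep=F+O(\ep)$, and to use the accurate $F$ only in explicit evaluations. His order conditions give Runge--Kutta methods with error $O(\dt^p)+O(\ep\dt^m)$ on nonstiff problems. Stiff problems have proved harder. The explicit corrections that raise $m$ shrink the stability region \cite{BGG}. Stabilized corrections were introduced in \cite{Stable}, and methods of order up to five for smooth perturbations in \cite{Smooth}, but the perturbation bounds in these works grow with the Lipschitz constant of $F$.

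The underlying question is whether solves of a \emph{fixed} accuracy can give unconditional stability and high order at the same time. To make this precise, suppose that the solver is given a guess $G$ and returns any $y$ whose residual $\rho=y-R-\gamma\dt F(t,y)$ satisfies
\begin{equation}\label{tol}
\|\rho\|\le\sigma\|y-G\|+\ep\dt .
\end{equation}
The relative tolerance $\sigma$ does not decrease with $\dt$. It describes a backward stable low precision solve, or a model $\Fep$ that differs from $F$ by a Lipschitz function. The term $\ep\dt$ describes the nonsmooth perturbations of \cite{Grant}. As in that paper, $F$ can be evaluated accurately at the returned point, and we treat accurate arithmetic as exact. We prove three results.

\begin{enumerate}
\item For every $r\ge1$ and $\sigma<1$ there is a method with $r$ stored vectors and $r$ independent solves per step that is unconditionally energy stable under \eqref{tol} with $\ep=0$. If the solution of \eqref{ode} has $r+1$ bounded derivatives, the starting values are accurate and $\nu\dt$ is small, then
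\[
Error=O(\dt^{r-1/2})+O(\ep\dt^{1/2}).
\]
The constants depend on $F$ only through $\nu$ (Theorem \ref{thm:main}).
\item Let $F(t,y)=Ly+g(t,y)$, with $g$ Lipschitz in $y$ and smooth along the solution. After an accurate first step, the order $r-\frac12$ is attained if each solve merely reduces the residual of an extrapolated guess by a fixed factor $\sigma<1$ (Theorem \ref{thm:sweep}).
\item Among consistent, strongly zero-stable methods with fixed coefficients, only implicit stages and $r$ stored vectors, neither exponent in the first result can be improved (Theorem \ref{thm:barrier}). In this class the order that can be guaranteed under \eqref{tol} is decided by the memory of the method, and further solves do not raise it.
\end{enumerate}

The closest earlier result is the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}. It combines backward Euler, the relative criterion \eqref{tol} and an accurate explicit update. Our method with $r=1$ is an under-relaxed form of it, and we borrow its use of numerical dissipation to absorb the residual. Incomplete iteration with extrapolated guesses is classical for parabolic problems \cite{DDE,BPST}; see \cite{Ewing} for second order hyperbolic equations. Unconditionally stable implicit-explicit multistep methods are known when the implicit part is symmetric and definite \cite{ACM,RSSZ}. The effect of stopping errors on implicit Runge--Kutta steps is studied in \cite{Dekker,Spijker}. We know of no earlier method of arbitrary order that tolerates a fixed relative error on the whole class \eqref{ode}.

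Our construction uses several familiar ideas. It carries a polynomial from step to step, as in \cite{Nordsieck,Buvoli}. It updates this polynomial through a weak form in time, as discontinuous Galerkin methods do \cite{Thomee}. Its analysis follows the pattern of algebraic stability \cite{BB} and B-convergence \cite{FSU}. The new ingredient is the use of overlapping time windows, which make the numerical dissipation control the entire distance between the guess and the computed stages.

Section \ref{sec:motivation} shows what goes wrong for the implicit midpoint rule. Section \ref{sec:framework} defines and analyzes the methods, and Section \ref{sec:solvers} treats their use with cheap solvers. Section \ref{sec:barrier} proves the order barrier.

\section{Motivating example: the implicit midpoint rule at a fixed tolerance}\label{sec:motivation}

The mixed precision midpoint rule of \cite{Grant} solves $y=u^n+\frac12\dt F(y)$ approximately and sets $u^{n+1}=u^n+\dt F(y)$. Give it any extrapolated guess $G=\sum_{k=0}^m\alpha_ku^{n-k}$, and apply it to $u_t=i\omega u$ on $\mathbb{C}=\R^2$, with $z=i\omega\dt\ne0$. The sequence $u^n=\zeta^n$ corresponds to $y=\zeta^n(\zeta-1)/z$. Its residual is $\rho=\eta(\zeta)(y-G)$, where
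\[
\eta(\zeta)=\frac{(\zeta-1)(1/z-1/2)-1}{(\zeta-1)/z-\sum_k\alpha_k\zeta^{-k}} .
\]
The numerator vanishes at $\zeta_0=(2+z)/(2-z)$, which has modulus one. The denominator there is $(\zeta_0+1)/2-\sum_k\alpha_k\zeta_0^{-k}$, and this is nonzero for all but finitely many $z$. By continuity, for every $\sigma>0$ there is a $\zeta$ with $|\zeta|>1$ and $|\eta(\zeta)|\le\sigma$. So solves that satisfy \eqref{tol} with $\ep=0$ can amplify the solution by a fixed factor at every step, whatever the tolerance and the predictor.

Backward Euler behaves differently. Take $G=u^n$, $w=\dt F(y)$, $\rho=y-u^n-w$ and $u^{n+1}=u^n+w$. Then
\begin{equation}\label{hpe}
\|u^{n+1}\|^2=\|u^n\|^2+2\langle w,y\rangle-\|y-G\|^2+\|\rho\|^2 .
\end{equation}
This identity is the basis of \cite{SS}: the dissipation $\|y-G\|^2$ absorbs any residual with $\sigma<1$. But the dissipation is of size $\dt^2$ on smooth solutions, which limits the order. We therefore look for an analogue of \eqref{hpe} in which $G$ predicts smooth solutions to high order.

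\section{A general framework for methods with a fixed solver tolerance}\label{sec:framework}

\subsection{The methods}

Fix an integer $r\ge1$ and a number $\gamma>0$. We measure time in steps, $x=t/\dt$, and primes denote derivatives in $x$. Let $\cP$ be the space of $\R^d$-valued polynomials in $x$ of degree at most $r-1$.

Let $\mu_a$ be the Gaussian probability measure with mean $a$ and standard deviation $\Lambda=\gamma\sqrt r$. Let $c_i$ and $b_i>0$, $i=1,\dots,r$, be the nodes and weights of the Gauss quadrature rule for the probability measure $\int_0^1\mu_a\,da$. Define
\[
(P,Q)_a=\int\langle P,Q\rangle\,d\mu_a,\qquad [P,Q]_n=\sum_{i=1}^rb_i\langle P(n+c_i),Q(n+c_i)\rangle ,
\]
with associated norms $\|P\|_a$ and $|P|_n$ on $\cP$. Gauss quadrature is exact to degree $2r-1$, so
\begin{equation}\label{quad}
[P,Q]_n=\int_n^{n+1}(P,Q)_a\,da\qquad\text{if }\deg P+\deg Q\le2r-1 .
\end{equation}

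The method stores a polynomial $P^n\in\cP$, and its approximation at $t_n=n\dt$ is $u^n=P^n(n)$. Write $t_{n,i}=(n+c_i)\dt$. One step has two parts.

\medskip\noindent\textbf{Cheap implicit stages.} For $i=1,\dots,r$, independently, compute an approximate solution $y_i^n$ of
\begin{equation}\label{stages}
y=R_i+\gamma\dt F(t_{n,i},y),\qquad R_i=\big(P^n-\gamma(P^n)'\big)(n+c_i),\qquad G_i=P^n(n+c_i),
\end{equation}
where $G_i$ is the guess. Call the residual $\rho_i^n$.

\medskip\noindent\textbf{Accurate explicit update.} Evaluate $w_i^n=\dt F(t_{n,i},y_i^n)$. Let $Y^n,W^n,\rho^n\in\cP$ take the values $y_i^n,w_i^n,\rho_i^n$ at the nodes $n+c_i$. Set $P^{n+1}=\cU_n(P^n,Y^n,W^n)$, where $P^+=\cU_n(P,Y,W)\in\cP$ is defined by
\begin{equation}\label{update}
(P^+,\phi)_{n+1}=(P,\phi)_n+[W,\phi]_n+[Y,\phi']_n\qquad\text{for all }\phi\in\cP .
\end{equation}

The update needs no linear solve. Let $h_k(x)=\mathrm{He}_k(x/\Lambda)/\sqrt{k!}$ be the orthonormal Hermite polynomials of $\mu_0$, and write $P^n=\sum_{k<r}X_k^nh_k(x-n)$. Then \eqref{update} reads
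\[
X_k^{n+1}=\sum_{j\le k}\sqrt{\frac{k!}{j!}}\,\frac{(-1/\Lambda)^{k-j}}{(k-j)!}\,X_j^n+\sum_{i=1}^rb_i\big(h_k(c_i-1)\,w_i^n+h_k'(c_i-1)\,y_i^n\big).
\]
For $r=1$ the stage equation is $y=u^n+\gamma\dt F(t_n+\frac12\dt,y)$, and the update is $u^{n+1}=u^n+\dt F(t_n+\frac12\dt,y)$.

\subsection{An energy inequality for arbitrary stage values}

\begin{lemma}\label{lem:window}
For any polynomials $P,Q$ with $\deg P+\deg Q\le2r$,
\begin{equation}\label{parts}
(P,Q)_{n+1}-(P,Q)_n=[P',Q]_n+[P,Q']_n .
\end{equation}
For $P\in\cP$,
\begin{equation}\label{norms}
\|P'\|_a\le\gamma^{-1}\|P\|_a,\qquad |P|_n\le e^{1/\gamma}\min\big(\|P\|_n,\ \|P\|_{n+1},\ |P|_{n-1}\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\mu_a$ is a translate of $\mu_0$, we have $\frac{d}{da}(P,Q)_a=(P',Q)_a+(P,Q')_a$. Integrating and using \eqref{quad} gives \eqref{parts}. The relation $h_k'=\sqrt k\,h_{k-1}/\Lambda$ gives the first bound in \eqref{norms}. It follows that $|\frac{d}{da}\|P\|_a^2|\le2\gamma^{-1}\|P\|_a^2$, so $\|P\|_{\tilde a}\le e^{|\tilde a-a|/\gamma}\|P\|_a$. The second bound now follows from \eqref{quad}.
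\end{proof}

The following inequality is the high order analogue of \eqref{hpe}. Throughout the paper we write
\[
\beta=\frac{2e^{2/\gamma}}{\gamma}.
\]
This number does not depend on $r$, and it tends to zero as $\gamma\to\infty$.

\begin{lemma}\label{lem:energy}
Let $P,Y,W\in\cP$ be arbitrary, and let $P^+=\cU_n(P,Y,W)$. Put
\[
p=Y-P,\qquad q=\gamma(W-P'),\qquad S=|p|_n^2+|q|_n^2 .
\]
Then $\|P^+-P\|_{n+1}^2\le\beta S/\gamma$, and
\begin{equation}\label{energy}
\|P^+\|_{n+1}^2\le\|P\|_n^2+2[W,Y]_n-\frac1\gamma\Big((1-\beta)S-|p-q|_n^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $V=P^+-P$. Subtracting \eqref{parts} from \eqref{update} gives
\begin{equation}\label{V}
(V,\phi)_{n+1}=\gamma^{-1}[q,\phi]_n+[p,\phi']_n .
\end{equation}
With $\phi=V$ and \eqref{norms} we obtain $\|V\|_{n+1}\le\gamma^{-1}e^{1/\gamma}(|p|_n+|q|_n)$, which proves the first claim. Next, use \eqref{parts} with $Q=P$ and \eqref{V} with $\phi=P$:
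\begin{align*}
\|P^+\|_{n+1}^2&=\|P\|_n^2+2[P',P]_n+2\gamma^{-1}[q,P]_n+2[P',p]_n+\|V\|_{n+1}^2\\
&=\|P\|_n^2+2[W,Y]_n-2\gamma^{-1}[p,q]_n+\|V\|_{n+1}^2 .
\end{align*}
The second line uses $W=P'+q/\gamma$ and $Y=P+p$. Finally, $2[p,q]_n=S-|p-q|_n^2$.
\end{proof}

Let $p^n,q^n,S^n$ denote these quantities for step $n$ of the method. By \eqref{stages},
\begin{equation}\label{rho}
\rho^n=p^n-q^n,\qquad y_i^n-G_i=p^n(n+c_i).
\end{equation}
So the last term of \eqref{energy} compares the residual with the distance moved from the guess.

\subsection{Consistency estimates}

Assume that \eqref{ode} has a solution $u\in C^{r+1}(J)$, where the interval $J$ contains $[0,T]$ and all stage times. We consider steps with $t_{n+1}\le T$, so $J$ needs to exceed $[0,T]$ only by a fixed number of steps. For an initial value problem this means starting the method that many steps after the initial time. Put $M_k=\sup_J\|u^{(k)}\|$ and $U(x)=u(x\dt)$. Unless stated otherwise, $C$ depends only on $r,\gamma,\sigma$ and on the auxiliary parameter $\kappa$ where it occurs.

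Let $\bar P^n$ be the $\mu_n$-orthogonal projection onto $\cP$ of the Taylor polynomial of $U$ of degree $r$ at $x=n$. Let $\bar Y^n,\bar W^n\in\cP$ interpolate $U$ and $U'$ at the nodes $n+c_i$. Define
\[
\bar p^n=\bar Y^n-\bar P^n,\qquad\bar q^n=\gamma\big(\bar W^n-(\bar P^n)'\big),\qquad D^n=\bar P^{n+1}-\cU_n(\bar P^n,\bar Y^n,\bar W^n).
\]
We measure the starting error by $e_0=\|P^0-\mathcal T\|_0$, where $\mathcal T$ is the Taylor polynomial of $U$ of degree $r-1$ at $x=0$.

\begin{lemma}\label{lem:consistency}
The quantities $|\bar p^n|_n$, $|\bar q^n|_n$, $\|\bar P^n(n)-U(n)\|$ and $\|\bar P^0-\mathcal T\|_0$ are at most $CM_r\dt^r$. Moreover, $\|D^n\|_{n+1}\le CM_{r+1}\dt^{r+1}$.
\end{lemma}

\begin{proof}
Each expression is a fixed linear combination of derivatives of $U$ of order at most $r$, taken at finitely many points within a bounded distance of $n$. The first four vanish when $U\in\cP$. We may therefore replace $U$ by its difference from its Taylor polynomial of degree $r-1$. The derivatives of this difference up to order $r$ are bounded by $CM_r\dt^r$ at those points.

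If $U$ is a polynomial of degree at most $r$, then $(\bar P^n,\phi)_n=(U,\phi)_n$ for all $n$ and all $\phi\in\cP$. Identity \eqref{parts} for $U$ and $\phi$ then says that $D^n=0$. Subtracting the Taylor polynomial of degree $r$ gives the last bound.
\end{proof}

The next lemma concerns the error $E^n=P^n-\bar P^n$. It assumes nothing about the solver.

\begin{lemma}\label{lem:error}
For every $\kappa>0$ there is a constant $C$ such that, if $C\nu\dt\le1$, then for arbitrary stage values
\begin{equation}\label{error}
\|E^{n+1}+D^n\|_{n+1}^2\le(1+C\nu\dt)\|E^n\|_n^2-\frac1\gamma\Big((1-\beta-\kappa)S^n-|\rho^n|_n^2\Big)+CM_r^2\dt^{2r}.
\end{equation}
\end{lemma}

\begin{proof}
By linearity, $E^{n+1}+D^n=\cU_n(E^n,\,Y^n-\bar Y^n,\,W^n-\bar W^n)$. Apply Lemma \ref{lem:energy} to this triple, whose increments are $p^n-\bar p^n$ and $q^n-\bar q^n$. The bracket in \eqref{energy} is a bounded quadratic form in $(p,q)$. By Young's inequality, \eqref{rho} and Lemma \ref{lem:consistency}, its value at these increments is at least
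\[
(1-\beta-\kappa/2)S^n-|\rho^n|_n^2-CM_r^2\dt^{2r}.
\]
Since $b_i>0$, condition \eqref{ode} gives $[W^n-\bar W^n,Y^n-\bar Y^n]_n\le\nu\dt\,|Y^n-\bar Y^n|_n^2$. Also $Y^n-\bar Y^n=E^n+p^n-\bar p^n$, so
\begin{equation}\label{stageerr}
|Y^n-\bar Y^n|_n\le C\big(\|E^n\|_n+\sqrt{S^n}+M_r\dt^r\big).
\end{equation}
For $\nu\dt$ small enough, the resulting multiple of $S^n$ is at most $\kappa S^n/(2\gamma)$.
\end{proof}

\subsection{Stability and convergence}

\begin{theorem}\label{thm:main}
Let $r\ge1$ and $\sigma^2+\beta<1$. Suppose that every stage of \eqref{stages}--\eqref{update} satisfies \eqref{tol}.
\begin{enumerate}
\item[(a)] If $\ep=0$ and $\langle F(t,y),y\rangle\le0$ for all $t,y$, then $\|P^{n+1}\|_{n+1}\le\|P^n\|_n$ for every $\dt>0$.
\item[(b)] There is a constant $C=C(r,\gamma,\sigma)$ with the following property. If $F$ satisfies \eqref{ode}, $u\in C^{r+1}(J)$ and $C\nu\dt\le1$, then for $0<t_n\le T$,
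\[
\|u^n-u(t_n)\|\le Ce^{C\nu t_n}\Big(e_0+\sqrt{t_n}\,\big(M_r\dt^{r-1/2}+\ep\dt^{1/2}\big)+t_nM_{r+1}\dt^r\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{tol}, \eqref{rho} and $\sum b_i=1$, we have $|\rho^n|_n\le\sigma\sqrt{S^n}+\ep\dt$. Part (a) follows at once from \eqref{energy}.

For part (b), choose $\kappa>0$ with $\sigma^2+\beta+2\kappa\le1$. Then $|\rho^n|_n^2\le(1-\beta-\kappa)S^n+C\ep^2\dt^2$. Lemmas \ref{lem:consistency} and \ref{lem:error} give
\[
\|E^{n+1}\|_{n+1}\le\sqrt{\vartheta^2\|E^n\|_n^2+A^2}+B,
\]
where $\vartheta^2=1+C\nu\dt$, $A=C(M_r\dt^r+\ep\dt)$ and $B=CM_{r+1}\dt^{r+1}$. By induction and the triangle inequality in $\R^2$,
\[
\|E^n\|_n\le\vartheta^n\Big(\sqrt{\|E^0\|_0^2+nA^2}+nB\Big).
\]
Lemma \ref{lem:consistency} also gives $\|E^0\|_0\le e_0+CM_r\dt^r$ and $\|u^n-u(t_n)\|\le C\|E^n\|_n+CM_r\dt^r$. Substituting $n=t_n/\dt\ge1$ completes the proof.
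\end{proof}

Every $\sigma<1$ is covered by taking $\gamma$ large. The single choice $\gamma=8$ has $\beta<0.33$, and so allows $\sigma=0.8$ at every order. For dissipative problems there is no step size restriction. No derivative or Lipschitz constant of $F$ enters the bound.

\section{Efficient mixed precision implementations}\label{sec:solvers}

\subsection{Solvers that meet the tolerance}

Condition \eqref{tol} can be tested at no extra cost, since the update needs $F(t,y)$ anyway. In the following cases it is known in advance. We write $\hat\rho$ for the residual of the guess and suppress $t$.

\medskip\noindent\textbf{A perturbed operator.} Suppose that $\tau=F-\Fep$ is the sum of a function with Lipschitz constant $K$ and an arbitrary function bounded by $\ep_0$. Let $y$ solve
\[
y=R+\gamma\dt\big(\Fep(y)+F(G)-\Fep(G)\big).
\]
Then $\rho=-\gamma\dt\,(\tau(y)-\tau(G))$, so \eqref{tol} holds with $\sigma=\gamma K\dt$ and $\ep=2\gamma\ep_0$. The step is restricted by the Lipschitz constant of the perturbation, and not by that of $F$. If $\ep_0=0$, the bound of Theorem \ref{thm:main} has no perturbation term. If $K=0$, which is the nonsmooth setting of \cite{Grant}, the error is $O(\dt^{r-1/2})+O(\ep_0\dt^{1/2})$ uniformly in the stiffness.

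\medskip\noindent\textbf{A low precision linear solve.} Let $F=Ly+f(t)$ and $y=G+v$. A backward stable solver returns $v$ with $(I-\gamma\dt L+\Theta)v=-\hat\rho$, where $\Theta$ is its backward error. Then $\rho=-\Theta v$, so \eqref{tol} holds with $\sigma=\|\Theta\|$ and $\ep=0$. With $\gamma=8$, no iterative refinement is needed at any order as long as $\|\Theta\|\le0.8$.

\medskip\noindent\textbf{A truncated iteration.} If $F$ has Lipschitz constant $\mathcal L$, then $\|\hat\rho\|\le\|\rho\|+(1+\gamma\dt\mathcal L)\|y-G\|$. Hence \eqref{tol} holds with $\ep=0$ once $\|\rho\|\le\sigma\|\hat\rho\|/(2+\gamma\dt\mathcal L)$. An iteration that reduces residuals by a fixed factor needs $O(\log(2+\dt\mathcal L))$ sweeps for this, independently of $r$. We now remove the logarithm for semilinear problems.

\subsection{One sweep per stage}

Let $F(t,y)=Ly+g(t,y)$ satisfy \eqref{ode}, where $L$ is any constant matrix and $g$ has Lipschitz constant $K$ in $y$. We keep the stage equations and the update. For $n\ge1$ we start the solver from the extrapolated stage value
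\[
\hat y_i^n=Y^{n-1}(n+c_i),
\]
which requires $r$ more stored vectors. Let $\hat\rho_i^n$ be the residual of $\hat y_i^n$. In place of \eqref{tol} we assume only that
\begin{equation}\label{reduce}
\|\rho_i^n\|\le\sigma\|\hat\rho_i^n\|,\qquad n\ge1 .
\end{equation}

\begin{theorem}\label{thm:sweep}
Let $r\ge1$, assume \eqref{reduce}, and suppose that
\begin{equation}\label{sweepcond}
\sigma e^{1/\gamma}<1,\qquad\sigma_*^2+\beta<1,\qquad\text{where }\ \sigma_*=\frac{\sqrt2\,\beta\sigma}{1-\sigma e^{1/\gamma}} .
\end{equation}
\begin{enumerate}
\item[(a)] If $g=0$ and $\nu=0$, then $\|P^n\|_n^2\le\|P^0\|_0^2+C|\rho^0|_0^2$ for every $n$ and every $\dt>0$.
\item[(b)] Suppose that $u\in C^{r+1}(J)$ and that $t\mapsto g(t,u(t))$ lies in $C^{r-1}(J)$. Let $M$ bound $M_r$, $M_{r+1}$ and the derivative of order $r-1$ of $g(t,u(t))$. There are constants $C$ and $\dt_0>0$, depending only on $r,\gamma,\sigma,\nu,K,T$, such that for $\dt\le\dt_0$ and $t_n\le T$,
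\[
\|u^n-u(t_n)\|\le C\big(e_0+|\rho^0|_0+M\dt^{r-1/2}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\hat g\in\cP$ interpolate the values $g(t_{n-1,j},y_j^{n-1})$ at the nodes of step $n-1$. Then $W^{n-1}=\dt\,(LY^{n-1}+\hat g)$ as polynomials. Therefore
\[
\dt F(t_{n,i},\hat y_i^n)=W^{n-1}(n+c_i)+\dt\,\theta_i,\qquad\theta_i=g(t_{n,i},\hat y_i^n)-\hat g(n+c_i).
\]
The stiff matrix $L$ does not appear in $\theta_i$. Put $V=P^n-P^{n-1}$. By \eqref{rho} we have $Y^{n-1}-\gamma W^{n-1}=\rho^{n-1}+P^{n-1}-\gamma(P^{n-1})'$, and so
\[
\hat\rho_i^n=\big(\rho^{n-1}-V+\gamma V'\big)(n+c_i)-\gamma\dt\,\theta_i .
\]
Lemmas \ref{lem:window} and \ref{lem:energy} give $|V-\gamma V'|_n\le2e^{1/\gamma}\|V\|_n\le\sqrt2\,\beta\sqrt{S^{n-1}}$. With \eqref{reduce} and \eqref{norms} we obtain
\begin{equation}\label{rhorec}
|\rho^n|_n\le\sigma e^{1/\gamma}|\rho^{n-1}|_{n-1}+\sqrt2\,\beta\sigma\sqrt{S^{n-1}}+\gamma\dt\max_i\|\theta_i\| .
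\end{equation}
Define $\mathcal R_n^2=\sum_{m=0}^n|\rho^m|_m^2$ and $\mathcal S_n^2=\sum_{m=0}^nS^m$.

In case (a) we have $\theta_i=0$. Taking $\ell^2$ norms over the steps in \eqref{rhorec} gives $\mathcal R_n\le\sigma_*\mathcal S_n+C|\rho^0|_0$. By \eqref{sweepcond}, $\mathcal R_n^2\le(1-\beta)\mathcal S_n^2+C|\rho^0|_0^2$. Summing \eqref{energy} over the steps proves (a).

In case (b), assume $\dt\le1$, and let $\bar g\in\cP$ interpolate $g(t,u(t))$ at the nodes of step $n-1$. Extrapolation between the two sets of nodes has fixed coefficients, so Taylor's theorem gives
\begin{gather*}
\|\hat y_i^n-u(t_{n,i})\|\le C|Y^{n-1}-\bar Y^{n-1}|_{n-1}+CM\dt^r,\qquad
\|g(t_{n,i},u(t_{n,i}))-\bar g(n+c_i)\|\le CM\dt^{r-1},\\
\|(\hat g-\bar g)(n+c_i)\|\le CK|Y^{n-1}-\bar Y^{n-1}|_{n-1}.
\end{gather*}
Together with \eqref{stageerr}, these imply
\[
\dt\|\theta_i\|\le C\dt\big(\|E^{n-1}\|_{n-1}+\sqrt{S^{n-1}}\big)+CM\dt^r .
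\]
Choose $\kappa>0$ with $\sigma_*^2+\beta+\kappa<1$. Take $\ell^2$ norms in \eqref{rhorec} as before, and square. The coefficient of $\mathcal S_n$ before squaring is $\sigma_*+C\dt$, so for small $\dt$,
\begin{equation}\label{Rbound}
\mathcal R_n^2\le(1-\beta-\kappa)\mathcal S_n^2+C\Big(|\rho^0|_0^2+\dt^2\sum_{m<n}\|E^m\|_m^2+nM^2\dt^{2r}\Big).
\end{equation}
Now insert \eqref{error} into
\[
\|E^{m+1}\|_{m+1}^2\le(1+\dt)\|E^{m+1}+D^m\|_{m+1}^2+(1+\dt^{-1})\|D^m\|_{m+1}^2
\]
and sum over $m=0,\dots,n$. The terms in $S^m$ and $\rho^m$ add up to $\frac{1+\dt}{\gamma}\big(\mathcal R_n^2-(1-\beta-\kappa)\mathcal S_n^2\big)$, which is controlled by \eqref{Rbound}. Hence
\[
\|E^{n+1}\|_{n+1}^2\le\|E^0\|_0^2+C|\rho^0|_0^2+CM^2\dt^{2r-1}+C\dt\sum_{m\le n}\|E^m\|_m^2 .
\]
The discrete Gronwall inequality and Lemma \ref{lem:consistency} prove (b).
\end{proof}

Condition \eqref{sweepcond} holds for any given $\sigma<1$ when $\gamma$ is large. For example, it holds for $\gamma=8$ and $\sigma=\frac12$. Only the first step has to be solved accurately.

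To see that one sweep gives \eqref{reduce}, suppose that $L$ is dissipative. Let $\mathcal B$ be any map, possibly nonlinear or discontinuous, such that
\[
\|v-(I-\gamma\dt L)\mathcal B(v)\|\le\sigma_0\|v\|\quad\text{for all }v,\qquad\sigma_0<1 .
\]
Then $\|\mathcal B(v)\|\le2\|v\|$, and the single correction $y=\hat y-\mathcal B(\hat\rho)$ satisfies \eqref{reduce} with $\sigma=\sigma_0+2\gamma K\dt$.

One such map is $\mathcal B=(I-\gamma\dt L^\ep)^{-1}$, for any dissipative $L^\ep$ with $\|(L-L^\ep)v\|\le\sigma_0\|L^\ep v\|$. This follows from $\|\gamma\dt L^\ep v\|\le\|(I-\gamma\dt L^\ep)v\|$. The two matrices need not commute or be symmetric, and both may be skew.

For instance, in the mixed model heat equation of \cite{Grant,BGG}, $L$ is the Fourier spectral second derivative. The ratios of its nonzero eigenvalues to those of the centered difference matrix $D_c$ lie in $[1,\pi^2/4]$. Taking $L^\ep=\frac12(1+\pi^2/4)D_c$ gives $\sigma_0=(\pi^2-4)/(\pi^2+4)<\frac12$. One solve with $L^\ep$ per stage then yields unconditional stability at every order.

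\section{An order barrier for methods with a fixed solver tolerance}\label{sec:barrier}

We now consider general methods that store $r$ vectors $X^n=(X_1^n,\dots,X_r^n)$ and return $u^n=\ell^TX^n$. A step consists of any fixed number of stages, performed in order. Stage $i$ may be a coupled block $y_i=(y_{ik})_k$, with $w_{ik}=\dt F(t_n+c_{ik}\dt,y_{ik})$. Its equation is
\[
y_i=R_i+\Gamma_iw_i,\qquad\Gamma_i\text{ an invertible real matrix.}
\]
The vector $R_i$ and the guess $G_i$ are linear combinations of $X^n$ and of the $y_j,w_j$ with $j<i$. The new state $X^{n+1}$ is a linear combination of $X^n$ and all the $y_j,w_j$. All coefficients are real and independent of $n$, $\dt$ and $F$. With $\Delta_i=y_i-G_i$ and $\rho_i=y_i-R_i-\Gamma_iw_i$, the solver may return any $y_i$ such that $\|\rho_i\|\le\sigma\|\Delta_i\|+\ep\dt$.

Let $\Phi(z)$ be the step matrix for $u_t=\lambda u$ with exact solves, where $z=\lambda\dt$. We make three standard assumptions.
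\begin{enumerate}
\item[(A1)] \emph{Strong zero-stability.} The matrix $\Phi(0)$ has the simple eigenvalue $1$, and its other eigenvalues have modulus less than one.
\item[(A2)] \emph{Consistency.} The corresponding analytic eigenpair $\Phi(z)v(z)=\xi(z)v(z)$ satisfies $\xi(z)=1+z+O(z^2)$ and $\ell^Tv(0)=1$.
\item[(A3)] \emph{Starting values.} On a system of uncoupled scalar linear equations, the starting vector of each component is $v(0)+o(1)$ times its initial value, as $\dt\to0$.
\end{enumerate}

The class contains the Gauss, Radau IIA, SDIRK and zero-stable BDF methods, with any linear predictor. Vectors kept for the predictor count toward $r$. It also allows any fixed number of refinements, since a refinement is a further stage whose guess is the preceding iterate. It does not contain methods with explicit stages.

The methods of Section \ref{sec:framework} with $\beta<1$ and $P^0=\mathcal T$ belong to the class. Indeed, $\phi$ constant in \eqref{update} shows that the mean $X_0^n$ changes by $\sum b_iw_i^n$ in a step. For $F=0$ the mean is thus conserved, while \eqref{energy} forces $|(P^n)'|_n\to0$. This gives (A1), and the same formula for the mean gives (A2).

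\begin{theorem}\label{thm:barrier}
Consider a method of this class that satisfies (A1)--(A3), and fix $T>0$, $z_0>0$ and $\sigma>0$. There is a constant $c>0$ such that the following holds for all large $N$, with $\dt=T/N$. There is a system $u_t=L(t)u$ of dimension $O(N)$, with $L(t)$ smooth, diagonal and nonpositive, with $\dt\|L(t)\|\le z_0$, and with solution $u=(e^{-t},0,\dots,0)$, on which solves satisfying $\|\rho_i\|\le\sigma\|\Delta_i\|$ can produce
\[
\|u^N-u(T)\|\ge c\,\dt^{r-1/2}.
\]
Likewise, for any $\ep>0$, solves satisfying $\|\rho_i\|\le\ep\dt$ can produce $\|u^N-u(T)\|\ge c\,\ep\dt^{1/2}$ on such a system.
\end{theorem}

\begin{proof}
We first identify the stages whose residuals have a lasting effect. We then show that one of them cannot be predicted to better than $O(\dt^r)$, and finally we accumulate its residuals.

\medskip\noindent\emph{Step 1: stages with a lasting effect.}
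Decrease $z_0$ so that $I-\Gamma_iZ$ is invertible for all $i$ and all diagonal $Z$ with entries in $[-z_0,0]$. A \emph{profile} is a smooth function $\varphi:\R\to[-z_0,0]$ that vanishes for large arguments. It defines the scalar problem with $w_{ik}^n=\varphi(n+c_{ik})y_{ik}^n$.

A \emph{run} is specified by a profile, a state $X^0\in\R^r$, and finitely many nonzero residuals, on which no tolerance is imposed. It depends linearly on $X^0$ and the residuals. Eventually $X^{n+1}=\Phi(0)X^n$, so by (A1) the output $\ell^TX^n$ converges. We call this value the \emph{limit} of the run. An \emph{impulse at stage $i$} is a run with $X^0=0$ whose only nonzero residual is $\rho_i^0$, of norm one.

Let $\cI_1$ be the set of stages that have an impulse with nonzero limit. Let $\cI_{k+1}$ consist of $\cI_k$ and all stages that have an impulse with $\Delta_j^n\ne0$ for some $j\in\cI_k$ and some $n$. Put $\cI=\bigcup_k\cI_k$. Integer translates of profiles are profiles, so superposition gives the following property.
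\begin{quote}
$(*)$ Changing residuals at stages outside $\cI$ changes neither the limit of a run nor any $\Delta_j^n$ with $j\in\cI$.
\end{quote}

\noindent\emph{Step 2: one of these stages is poorly predicted.}
Let $\delta_j(z)$ be the value of $\Delta_j$ in an exact step from the state $v(z)$, for the constant coefficient $z$. It is analytic near $z=0$. We claim that for some $j\in\cI$ it vanishes there to order at most $r$. Suppose instead that $\delta_j(z)=O(z^{r+1})$ for all $j\in\cI$.

Choose a smooth $\psi:\R\to[0,1]$ that equals $1$ up to $\max c_{ik}$ and vanishes for large arguments. For small $z<0$ and $0\le m\le r$, use the profile $z\psi(\cdot-m)$, which equals $z$ at all stage times of the first $m$ steps. Compare two runs that start from $v(z)$. The first has no residuals, and its state after $m$ steps is $\xi(z)^mv(z)$. In the first $m$ steps of the second, we put $\rho_i=-R_i$ at each stage $i\notin\cI$, which makes $y_i=w_i=0$. All its other residuals are zero. Call its state after $n\le m$ steps $\tilde X^n$; this does not depend on $m$.

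In a modified step, the stages $j\in\cI$ satisfy $y_j=G_j+\Delta_j$ and $w_j=\Gamma_j^{-1}(y_j-R_j)$, and the other stages vanish. By induction over the stages,
\[
\tilde X^{n+1}=A\tilde X^n+\sum_{j\in\cI}B_j\Delta_j^n ,
\]
where the $r\times r$ matrix $A$ and the matrices $B_j$ do not depend on $z$. By $(*)$ we have $\Delta_j^n=\xi(z)^n\delta_j(z)=O(z^{r+1})$. Hence $\tilde X^m=A^mv(z)+O(z^{r+1})$ for $0\le m\le r$. If $\chi(\zeta)=\sum_{m=0}^r\chi_m\zeta^m$ is the characteristic polynomial of $A$, the Cayley--Hamilton theorem gives
\begin{equation}\label{CH}
\sum_{m=0}^r\chi_m\tilde X^m=O(z^{r+1}).
\end{equation}

Let $\pi(z)^TX$ be the limit of the run from $X$ with profile $z\psi$ and no residuals. The vector $\pi(z)$ is continuous at $z=0$, and $\pi(0)^Tv(0)=1$. By $(*)$ our two runs have the same limit, that is,
\[
\pi(z)^T\tilde X^m=\xi(z)^m\,\pi(z)^Tv(z).
\]
Applying $\pi(z)^T$ to \eqref{CH} gives $\chi(\xi(z))=O(z^{r+1})$. This is impossible, because $\chi$ is monic of degree $r$ and $\xi'(0)=1$. The claim follows. In particular $\cI$, and hence $\cI_1$, is nonempty.

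\medskip\noindent\emph{Step 3: accumulation.}
Let the first component of the system be $u_t=-u$, $u(0)=1$, with zero residuals. By (A1)--(A3), its state is
\[
(1+o(1))\,\xi(-\dt)^nv(-\dt)+O(\vartheta^n)
\]
for some fixed $\vartheta<1$, and $\xi(-\dt)^n$ is bounded below for $n\le N$. For the stage $j$ of Step 2 and large $N$, this component therefore has
\begin{equation}\label{budget}
\|\Delta_j^n\|\ge c_1\dt^r\qquad\text{for }N/4\le n\le N/2 .
\end{equation}

Let $k$ be minimal with $j\in\cI_k$. By the definition of these sets, there are distinct stages $j_1=j,j_2,\dots,j_k$ and an impulse at each of them with the following properties. For $l<k$, the $l$th impulse has $\Delta_{j_{l+1}}^{n_l}\ne0$ for some $n_l\ge0$. The $k$th impulse has a nonzero limit. These choices do not depend on $N$.

For every integer $n\in[N/4,N/2]$ and every $l\le k$, add to the system a component $(n,l)$ with initial value zero. Put $m=n+n_1+\dots+n_{l-1}$, and give this component the coefficient $\dt^{-1}\varphi_l(t/\dt-m)$, where $\varphi_l$ is the profile of the $l$th impulse. Its exact solution is zero. At stage $j_l$ of step $m$, let the solver insert into this component the residual of the $l$th impulse, multiplied by $c_l\sigma^l\dt^r$. Here $c_{l+1}$ is $c_l$ times the norm of $\Delta_{j_{l+1}}^{n_l}$ in the $l$th impulse. All other residuals are zero.

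These solves meet the tolerance. Each stage of each step receives at most one insertion, because the $j_l$ are distinct. The norm of that insertion is at most $\sigma$ times the norm of one component of the corresponding $\Delta_{j_l}$. For $l=1$ this is the first component, by \eqref{budget}. For $l>1$ it is the component $(n,l-1)$, by the choice of $c_l$.

Every insertion occurs at least $N/2-O(1)$ steps before the end. For large $N$, each component $(n,k)$ of $u^N$ therefore has modulus at least a fixed positive multiple of $\dt^r$. There are at least $N/5$ such components, so the error is at least a fixed positive multiple of $\sqrt N\dt^r$. This proves the first assertion.

For the second, use a single impulse with nonzero limit, multiplied by $\ep\dt$. Insert it in a separate component for each $n\in[N/4,N/2]$. The error is then at least a fixed positive multiple of $\sqrt N\,\ep\dt$.
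\end{proof}

The systems in Theorem \ref{thm:barrier} are dissipative, and their solutions have derivatives bounded independently of $N$. Theorem \ref{thm:main} applies to them with uniform constants, so the two results match. In particular, a Runge--Kutta method of this class that stores only $u^n$ can be guaranteed no order above $\frac12$, whatever its classical order. The barrier concerns uniform bounds over the class \eqref{ode}, in which the coefficients may vary rapidly in time. It does not exclude faster convergence on a fixed smooth problem.

\section{Conclusions}

Implicit solves with a fixed relative error, however close to one, are compatible with unconditional stability and arbitrary order on nonlinear dissipative problems with smooth solutions. The accurate explicit update used in \cite{Grant,SS} achieves this when it is applied to a polynomial on overlapping time windows. For consistent, strongly zero-stable methods with fixed coefficients and only implicit stages, the best uniform order with $r$ stored vectors is exactly $r-\frac12$. The best uniform order in a nonsmooth perturbation is $\frac12$. For the semilinear problems of Section \ref{sec:solvers}, one sweep of a residual reducing iteration per stage is enough.

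The results are theoretical, and we report no computations. The error constants depend on $r$ and $\gamma$ and have not been optimized. We have assumed constant steps and accurate starting values. Variable steps, a barrier that covers explicit stages, and a version of Theorem \ref{thm:sweep} for stiff nonlinearities are left open.

\begin{thebibliography}{99}

\bibitem{ACM} G. Akrivis, M. Crouzeix, and C. Makridakis, \emph{Implicit-explicit multistep methods for quasilinear parabolic equations}, Numer. Math., 82 (1999), pp. 521--541.

\bibitem{BPST} J. H. Bramble, J. E. Pasciak, P. H. Sammon, and V. Thom\'ee, \emph{Incomplete iterations in multistep backward difference methods for parabolic problems with smooth and nonsmooth data}, Math. Comp., 52 (1989), pp. 339--367.

\bibitem{BGG} B. Burnett, S. Gottlieb, and Z. J. Grant, \emph{Stability analysis and performance evaluation of mixed-precision Runge--Kutta methods}, arXiv:2212.11849, 2022.

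\bibitem{BB} K. Burrage and J. C. Butcher, \emph{Non-linear stability of a general class of differential equation methods}, BIT, 20 (1980), pp. 185--203.

\bibitem{Buvoli} T. Buvoli, \emph{Constructing polynomial block methods}, arXiv:2011.00671, 2020.

\bibitem{Dekker} K. Dekker, \emph{Error bounds for the solution to the algebraic equations in Runge--Kutta methods}, BIT, 24 (1984), pp. 347--356.

\bibitem{DDE} J. Douglas, Jr., T. Dupont, and R. E. Ewing, \emph{Incomplete iteration for time-stepping a Galerkin method for a quasilinear parabolic problem}, SIAM J. Numer. Anal., 16 (1979), pp. 503--522.

\bibitem{Stable} J. Driscoll, S. Gottlieb, Z. J. Grant, C. Herrera, T. S. Kakumanu, M. H. Sawicki, and M. Stephens, \emph{Stable corrections for perturbed diagonally implicit Runge--Kutta methods}, arXiv:2603.24451, 2026.

\bibitem{Smooth} J. Driscoll, S. Gottlieb, Z. J. Grant, C. Herrera, T. S. Kakumanu, and M. Stephens, \emph{Smooth perturbations of diagonally implicit Runge--Kutta methods}, arXiv:2604.14479, 2026.

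\bibitem{Ewing} R. E. Ewing, \emph{On efficient time-stepping methods for nonlinear partial differential equations}, Comput. Math. Appl., 6 (1980), pp. 1--13.

\bibitem{FSU} R. Frank, J. Schneid, and C. W. Ueberhuber, \emph{The concept of B-convergence}, SIAM J. Numer. Anal., 18 (1981), pp. 753--780.

\bibitem{Grant} Z. J. Grant, \emph{Perturbed Runge--Kutta methods for mixed precision applications}, J. Sci. Comput., 92 (2022); arXiv:2012.13055.

\bibitem{Nordsieck} A. Nordsieck, \emph{On numerical integration of ordinary differential equations}, Math. Comp., 16 (1962), pp. 22--49.

\bibitem{RSSZ} R. R. Rosales, B. Seibold, D. Shirokoff, and D. Zhou, \emph{Unconditional stability for multistep ImEx schemes: theory}, SIAM J. Numer. Anal., 55 (2017), pp. 2336--2360.

\bibitem{SS} M. V. Solodov and B. F. Svaiter, \emph{A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator}, Set-Valued Anal., 7 (1999), pp. 323--345.

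\bibitem{Spijker} M. N. Spijker, \emph{On the error committed by stopping the Newton iteration in implicit Runge--Kutta methods}, Ann. Numer. Math., 1 (1994), pp. 199--212.

\bibitem{Thomee} V. Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd ed., Springer, Berlin, 2006.

\end{thebibliography}

\end{document}
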